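# When is the maximum entropy reaction-diffusion model the most likely one?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy inference ranks reaction-diffusion models by a nonlinear relative entropy $H(P|Q(P))$, which has been conjectured to be the large deviation rate function of the underlying particles. We settle this conjecture for one species of moderately interacting Brownian particles on the $d$-dimensional torus, exchanged with a reservoir at rates that behave like powers of the local density $c$. If the birth rate grows like $c^k$ and the death rate per particle like $c^l$, the conjecture is true if and only if $k<1+\max(2/d,l)$. In this range, every inference problem with finite cost and continuous constraints has solutions, and these describe the conditioned particle system. For $k\ge 1+2/d$ and $l<2/d$, we find the true rate function of the density and the reaction fluxes. Microscopic hot spots make every excess of births free, so that only a deficit is penalized. As examples, the conjecture holds for KPP-Fisher kinetics in every dimension, and fails for quadratic self-recruitment in dimension two.

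## Introduction

A reaction-diffusion equation describes the typical behavior of a large population. When measurements disagree with it, one may ask two questions. Which model accounts for the data while assuming as little as possible? And what did the population most likely do? For independent particles, the setting of Schrödinger's problem [2], Sanov's theorem [3] gives both questions the same answer: minimize the relative entropy to the prior. This agreement persists when particles can vanish [4] or interact through a regular mean-field drift [5].

Movilla Miangolarra, Eldesoukey, Movilla Miangolarra and Georgiou [1] took up the first question for nonlinear reactions. Their cost $H(P|Q(P))$ compares a law $P$ on paths with the prior whose reaction rates are evaluated at the density of $P$. They conjectured that this cost is also the large deviation rate function of the interacting particles, so that it answers the second question too.

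The difficulty is that reaction rates are both local and unbounded. Large deviation principles are known for nonlocal killing [6]. Recently, Conforti, Tardy and Tomašević [7] obtained one on path space for branching diffusions whose birth rates are bounded and weakly continuous in the empirical measure. Local reactions have mainly been studied on lattices [8–11]. In the exclusion models of [8–10] the density is bounded, and the general lower bounds of [9, 10] assume concave rates. In all these works the rate function has the expected entropic form. That a natural candidate can be wrong was shown by Heydecker [12] for Kac's collision process, where the cause is concentration of energy.

In the present work we decide the conjecture for a single species on a torus, with power-like rates, in the moderate interaction scaling of Oelschläger [13]. The conjecture holds exactly when births at high density are dominated either by diffusion or by deaths. No concavity or Lipschitz condition is needed, and the rates may vanish at zero density. The threshold set by diffusion is Fujita's exponent $1+2/d$ [14]. When births reach this exponent and deaths stay below it, we compute the rate function that replaces the conjectured one for densities and fluxes.

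The failure is related to the ill-posedness of semilinear heat equations in $L^1$ [15]. Positive solutions emerging from zero data were constructed by Haraux and Weissler [16] above Fujita's exponent, and by Torebek [17] at that exponent, where the profile is a Gaussian of slowly growing mass. Our hot spots have this shape. We arrange them in fine arrays, and iterate over scales, to imitate an arbitrary source at vanishing cost. The upper bounds use superexponential estimates in the spirit of Kipnis, Olla and Varadhan [18].

## Mathematical model

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ and $U=[0,T]\times\mathcal X$, and let $r$ be a one-point reservoir. With total mass and diffusion coefficient equal to one, the prior of [1] reads

$$\partial_tp=\tfrac12\Delta p-\mathcal D(p)p+\mathcal A(p)\mu,\qquad \mu(t)=1-\int_{\mathcal X}p(t,x)\,dx. \tag{1}$$

We assume throughout that $\mathcal A$ and $\mathcal D$ are continuous on $[0,\infty)$ and that, for some real $k,l,k_0,l_0\ge0$,

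$$\mathcal A(s)\asymp s^k,\ \ \mathcal D(s)\asymp s^l\quad(s\ge1),\qquad \mathcal A(s)\asymp s^{k_0},\ \ \mathcal D(s)\asymp s^{l_0}\quad(0<s\le1). \tag{2}$$

Here $\asymp$ means that the ratio lies between two positive constants. This covers Hill functions and all nonzero polynomials with nonnegative coefficients.

**Particles.** Let $V$ be a smooth, even, positive probability density on $\mathbb R^d$ with exponential decay and $|\nabla V|+|\nabla^2V|\le CV$. An example is $V\propto e^{-\sqrt{1+|x|^2}}$. Let $V_N$ be the periodization of $\varepsilon^{-d}V(x/\varepsilon)$, where $\varepsilon=\varepsilon_N$ satisfies

$$\varepsilon\to0,\qquad N\varepsilon^{d+2}\to\infty. \tag{3}$$

Particles $X^1,\dots,X^N$ start independently with law $Q_0=q_0\,dx+\nu_0\delta_r$, where $q_0$ is continuous and positive and $\nu_0>0$. Their local density is

$$c^N(t,\cdot)=V_N*\rho^N_t,\qquad \rho_t^N=\frac1N\sum_{i:X^i_t\in\mathcal X}\delta_{X^i_t}.$$

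A particle at $x\in\mathcal X$ moves as a Brownian motion and jumps to $r$ at rate $\mathcal D(c^N(t,x))$. We call this a death. A particle at $r$ jumps into $dx$ at rate $\mathcal A(c^N(t,x))\,dx$. We call this a birth.

Let $\Omega$ be the Skorokhod space of paths from $[0,T]$ to $\mathcal X\cup\{r\}$, and let $L_N=N^{-1}\sum_i\delta_{X^i}$ be the empirical law on $\Omega$. All spaces of measures carry the weak topology.

**The entropic cost.** For nonnegative $a,b\in L^1(U)$, let $Q^{a,b}$ be the law of one particle with initial law $Q_0$, birth rate $a(t,x)\,dx$ and death rate $b(t,x)$. Suppose that the marginals $P_t$ have a density $p(t,\cdot)$ on $\mathcal X$ for almost every $t$, with $\mathcal A(p),\mathcal D(p)\in L^1(U)$. Following [1], set

$$Q(P)=Q^{\mathcal A(p),\mathcal D(p)},\qquad H(P|Q(P))=\int_\Omega\log\frac{dP}{dQ(P)}\,dP. \tag{4}$$

The cost is $+\infty$ if $Q(P)$ is undefined or $P\not\ll Q(P)$.

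**Densities and fluxes.** An *evolution* is a tuple $z=(\rho_0,\rho_T,\rho,j^+,j^-)$. Here $\rho_0,\rho_T$ are subprobability measures on $\mathcal X$, $\rho$ is a measure on $U$ with time marginal at most $dt$, and $j^\pm$ are finite measures on $U$.

A law $P$ with finitely many expected births defines an evolution $z_P$. It consists of the two endpoint marginals on $\mathcal X$, the occupation measure $P_t|_{\mathcal X}\,dt$, and the mean measures of births and deaths. We write $z^N=z_{L_N}$.

Suppose that $\rho=p\,dx\,dt$, and define $\mu$ as in (1). A *flux* for $z$ is an integrable vector field $F$ such that

$$\partial_tp=\tfrac12\Delta p-\nabla\cdot F+j^+-j^- \tag{5}$$

holds weakly, with endpoint data $\rho_0,\rho_T$. Let $\hat\rho_0$ be the probability measure obtained from $\rho_0$ by placing the missing mass at $r$. With $h(j|\kappa)=j\log(j/\kappa)-j+\kappa$, define

$$J(z,F)=H(\hat\rho_0|Q_0)+\int_U\Big(\frac{|F|^2}{2p}+h\big(j^-|\mathcal D(p)p\big)+h\big(j^+|\mathcal A(p)\mu\big)\Big)dx\,dt. \tag{6}$$

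Let $J(z)$ be the infimum over fluxes, with $J(z)=\infty$ unless $\rho,j^+,j^-$ have densities. On writing $F=up$, $j^-=\delta\mathcal D(p)p$ and $j^+=\alpha\mathcal A(p)\mu$, the integral in (6) becomes the control cost [1, Eq. (5)].

We call $(z,F)$ *regular* if $p$ is continuous on $U$, $p$ and $\mu$ are positive, and $F,j^\pm$ are bounded functions. Its *Markov law* has initial law $\hat\rho_0$, drift $F/p$, birth rate $j^+/\mu$ and death rate $j^-/p$.

## Large deviations and maximum entropy inference

A sequence $Z_N$ satisfies the large deviation principle (LDP) with a lower semicontinuous rate function $I$ if, for every Borel set $O$,

$$-\inf_{O^\circ}I\le\liminf\tfrac1N\log\mathbb P(Z_N\in O)\le\limsup\tfrac1N\log\mathbb P(Z_N\in O)\le-\inf_{\overline O}I.$$

The rate function is *good* if its sublevel sets are compact. Set

$$k_F=1+\frac2d,\qquad k_*=\max(k_F,\,1+l).$$

**Theorem 1.** *Under (2) and (3), $L_N$ satisfies the LDP with rate function $H(P|Q(P))$ if and only if $k<k_*$. In that case the rate function is good. If $k\ge k_*$, there are $P$ and $\lambda<H(P|Q(P))<\infty$ such that every neighborhood of $P$ contains $L_N$ with probability at least $e^{-\lambda N}$ for large $N$.*

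The role of $k_F$ can be guessed from scaling. A mass $M$ concentrated at length scale $s$ disperses in time $s^2$, and meanwhile recruits a mass of order $M^ks^{d+2-dk}$. The sum over dyadic scales $s\to0$ diverges exactly when $k\ge k_F$.

To describe what happens then, split $h=h_-+h_+$, where

$$h_-(j|\kappa)=h(j|\kappa)\mathbf 1_{j<\kappa}.$$

Define $J_*(z,F)$ and $J_*(z)$ as before, but allow $j^+$ to be any finite measure, and replace the last term of (6) by

$$h_-\big(j^+_{\rm ac}\,|\,\mathcal A(p)\mu\big). \tag{7}$$

Here $j^+_{\rm ac}$ is the density of the absolutely continuous part of $j^+$. In the notation of [1], the penalty $\alpha\log\alpha-\alpha+1$ is erased wherever $\alpha>1$.

**Theorem 2.** *Under (2) and (3), let $k\ge1+2/d$ and $l<2/d$. Then $z^N$ satisfies the LDP with good rate function $J_*$.*

We now return to the inference problem of [1], which has the form

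$$\min_P H(P|Q(P))\quad\text{subject to}\quad\Theta(P)=y. \tag{8}$$

We take $\Theta$ to be a continuous map into a metric space. The Schrödinger bridge corresponds to $\Theta(P)=(P_0,P_T)$. The Maximum Caliber problem corresponds to the mean time integral of a bounded continuous observable.

**Corollary 3.** *Assume (2) and (3).*

*(i) Let $k<k_*$, and suppose that the value of (8) is finite. Then the minimizers form a nonempty compact set. For every neighborhood $O$ of this set and all small $\zeta>0$,*

$$\mathbb P\big(L_N\in O\ \big|\ \operatorname{dist}(\Theta(L_N),y)<\zeta\big)\to1$$

*exponentially fast.*

*(ii) Let $k\ge1+2/d$ and $l<2/d$, and let $P$ be the Markov law of a regular pair $(z,F)$. Then the bridge problem with endpoints $P_0,P_T$ has infimum at most $J_*(z,F)$. In particular, $P$ is not a minimizer if $j^+>\mathcal A(p)\mu$ on a set of positive measure.*

Part (i) gives the method of [1] its statistical justification. In the regime of part (ii), a regular solution of the optimality system [1, Eq. (7)] for the bridge problem is never a minimizer if it raises the birth rate on a set of positive measure.

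The proofs are given in the Appendices.

## Examples

The two kinetics used in [1] satisfy $k<k_*$ in every dimension. The morphogen model has $k=l=0$, and the KPP-Fisher model has $k=l=1$. On the torus, maximum entropy inference with these kinetics therefore finds the most likely evolutions. The same is true of Schlögl's kinetics, $\mathcal A=a_0+a_2c^2$ and $\mathcal D=b_0+b_2c^2$, with positive coefficients.

Consider next a protein that recruits itself to a membrane from a well-mixed cytosol, as in minimal models of cell polarity [19]:

$$\mathcal A(c)=a_0+a_2c^2,\qquad\mathcal D(c)=b_0,\qquad a_0\ge0,\quad a_2,b_0>0.$$

Let $q_0$ be constant, and let $\bar p(t)$ be the spatially constant solution of (1). Fix a level $s\in(\bar p(T),1)$. We ask how likely it is that $\rho^N_T$ is close to $s\,dx$.

*For $d=1$, a small enough neighborhood has exponentially small probability.* Otherwise Theorem 1 would give a law of zero cost with terminal density $s$. Its density solves (1) and lies in $L^m(U)$ for all $m<3$, by Lemma A2. Two applications of Young's inequality in Duhamel's formula show that it is bounded. It then equals $\bar p$ by Gronwall's lemma, a contradiction.

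*For $d=2$, every neighborhood has probability $e^{-o(N)}$.* Add the source $\lambda(1-p)$ to (1), and choose the constant $\lambda>0$ so that the constant solution ends at $s$. This evolution has $J_*=0$, so Theorem 2 applies. By Corollary 3, the bridge problem has infimum zero, although the observation contradicts the prior prediction.

## Conclusions

For the model considered here, a single inequality decides whether the maximum entropy cost measures likelihood. When the inequality fails and deaths stay below Fujita's exponent, the exponential scale $N$ cannot distinguish between different nonnegative sources added to the prior.

Several questions remain. For $l\ge2/d$ and $k\ge1+l$ we disprove the conjecture but do not identify the true rate function. Theorem 2 concerns densities and fluxes, and we have not proved a path-space version. It also does not determine the subexponential scale on which excess births are rare. Finally, we have not treated several species, other boundary conditions, or interaction ranges shorter than (3).

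# Appendix

Unmarked integrals are over $U$, and constants $C$ do not depend on $N$. We write $\pi(s)=s\mathcal D(s)$, and $c_-$ for $c^N(t-,x)$. The heat kernel of $\frac12\Delta$ on $\mathcal X$ is $G_t$, with $G_t=0$ for $t\le0$. The symbols $*$ and $\star$ denote convolution in space and in space-time. By (2),

$$\mathcal A(s)\le C\mathcal A(s')\quad\text{whenever }s\le2s',\qquad\text{and likewise for }\mathcal D\text{ and }\pi. \tag{9}$$

We use the following criterion [3, Theorem 4.1.11 and Lemma 1.2.18]. Suppose that $Z_N$ is exponentially tight. Suppose also that, at every point $y$, the upper and lower limits of $N^{-1}\log\mathbb P(Z_N\in O)$ both tend to $-I(y)$ as the neighborhood $O$ shrinks to $y$. Then the LDP holds with good rate function $I$.

We drive particle $i$ by a Brownian motion $B^i$ and by unit Poisson processes on $U\times[0,\infty)$ and $[0,T]\times[0,\infty)$, all independent. The last coordinate of a point is its *mark*. A point triggers a birth, respectively a death, if the particle is in the appropriate state and the mark lies below the current rate.

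## A. Properties of the costs

The weak form of (5) is $\mathcal B_z(f)=\int F\cdot\nabla f$ for all smooth $f$, where

$$\mathcal B_z(f)=\int_{\mathcal X}f(T,\cdot)\,d\rho_T-\int_{\mathcal X}f(0,\cdot)\,d\rho_0-\int(\partial_tf+\tfrac12\Delta f)\,d\rho-\int f\,d(j^+-j^-).$$

Let $\xi=(g_0,f,g^+,g^-)$, with $f$ smooth, $g^\pm$ continuous on $U$, and $g_0$ continuous on $\mathcal X\cup\{r\}$. If $\rho$ has a density $p\in L^{1+l}$, set

$$\begin{aligned}\Gamma(z,\xi)={}&\langle g_0,\hat\rho_0\rangle-\log\langle e^{g_0},Q_0\rangle+\mathcal B_z(f)-\tfrac12\int|\nabla f|^2d\rho\\&+\int g^+dj^+-\int(e^{g^+}-1)\mathcal A(p)\mu+\int g^-dj^--\int(e^{g^-}-1)\mathcal D(p)\,d\rho.\end{aligned} \tag{10}$$

**Lemma A1.**

*(a) For such $z$, $J_*(z)=\sup_{\xi:\,g^+\le0}\Gamma(z,\xi)$. If $\mathcal A(p)\mu\in L^1$, then $J(z)=\sup_\xi\Gamma(z,\xi)$.*

*(b) If $H(P|Q(P))<\infty$, then $z_P$ is defined, $p\in L^{1+l}$, and $J(z_P)\le H(P|Q(P))$.*

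*(c) The Markov law $P$ of a regular pair $(z,F)$ satisfies $z_P=z$ and $H(P|Q(P))=J(z,F)$.*

*Proof.* (a) The four test functions decouple. The supremum over $g_0$ is $H(\hat\rho_0|Q_0)$. By Riesz representation in $L^2(\rho)$, the supremum over $f$ is the minimum of $\int|F|^2/2p$ over fluxes.

By Lusin's theorem we may let $g^\pm$ be bounded Borel functions and maximize pointwise. The supremum of $gj-(e^g-1)\kappa$ is $h(j|\kappa)$ over $g\in\mathbb R$, and $h_-(j|\kappa)$ over $g\le0$. A nonzero singular part contributes $\infty$ in the first case and $0$ in the second. If $\mathcal A(p)\mu\notin L^1$, the choice $g^+=-1$ shows that both sides of the first identity are infinite.

(b) We use the entropy inequality $E_PY\le H(P|Q)+\log E_Qe^Y$ with $Q=Q(P)$. Under $Q$ the number of births is dominated by a Poisson variable, so it has finite mean under $P$.

Now let $Y$ be the expression (10) for a single path, with the rates $\mathcal A(p),\mathcal D(p)$ held fixed. By Itô's formula, $e^Y$ is the final value of a nonnegative local martingale with initial mean one. Taking $g^-=-1$ and the other test functions zero gives $\pi(p)\in L^1$. General $\xi$ then gives $\Gamma(z_P,\xi)\le H(P|Q)$.

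(c) Both $(p,\mu)$ and the marginals of $P$ solve the same linear forward equation with bounded coefficients. They agree by Duhamel's formula and Gronwall's lemma. Girsanov's formula gives the entropy. ∎

**Lemma A2.**

*(a) If (5) holds and $\int|F|^2/p<\infty$, then $p\in L^m(U)$ for $1\le m<k_F$.*

*(b) If $\int h(j|\kappa)<\infty$ and $\kappa\in L^{1+\zeta}$ for some $\zeta>0$, then $j\log j\in L^1$.*

*(c) If $k<k_*$ and $H(P|Q(P))<\infty$, then*

$$\int(j^++j^-)\log(1+p)<\infty. \tag{11}$$

*Proof.* (a) Testing (5) against solutions of the backward heat equation gives

$$p=G\star(\delta_0\otimes\rho_0+j^+-j^-)-\nabla G\star F.$$

We have $G\in L^m$ for $m<k_F$, and $\nabla G\in L^m$ for $m<(d+2)/(d+1)$. If $p\in L^m$, then $F\in L^{2m/(m+1)}$. Young's inequality then gives $p\in L^{m'}$ whenever $m'<k_F$ and

$$\frac1{m'}>\frac12+\frac1{2m}-\frac1{d+2}.$$

Start at $m=1$ and iterate. The fixed point is $m=k_F$.

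(b) Apply $gj\le h(j|\kappa)+\kappa e^g$ with $g=1$ and with $g=\zeta\log_+\kappa$. Then use $j\log j\le h(j|\kappa)+j+j\log_+\kappa$.

(c) By (a) and Lemma A1(b), $p\in L^m$ for some $m>k$. Hence $j^+\log j^+\in L^1$ by (b). The inequality

$$j\log(1+p)\le j\log j+1+p \tag{12}$$

handles $j^+$.

For $j^-$, let a subscript $\tau$ denote spatial convolution with $G_\tau$, and put $\beta(s)=\int_0^s\log(1+v)\,dv$. Differentiate $\int_{\mathcal X}\beta(p_\tau)$ in time and complete the square in $\nabla p_\tau$. This gives

$$\int j^-_\tau\log(1+p_\tau)\le\int_{\mathcal X}\beta(G_\tau*\rho_0)+\int\frac{|F_\tau|^2}{2p_\tau}+\int j_\tau^+\log(1+p_\tau).$$

The right side is bounded uniformly in $\tau$, by Jensen's inequality, (12) and $H(\hat\rho_0|Q_0)<\infty$. Fatou's lemma concludes the proof. ∎

## B. Exponential estimates

We often drop the superscript $N$. Partition $\mathcal X$ into equal cubes of side between $\varepsilon/2$ and $\varepsilon$, and let $\bar\rho$ be the histogram density of $\rho_t$. The assumptions on $V$ give

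$$V_N\le C\varepsilon^{-d},\qquad|\nabla c|\le Cc/\varepsilon,\qquad\bar\rho/C\le c\le C\,V_N*\bar\rho. \tag{13}$$

It follows that, for each $s\ge0$,

$$\int_{\mathcal X}c^s\,d\rho_t\asymp\int_{\mathcal X}c^{1+s}dx. \tag{14}$$

Indeed, the gradient bound gives $c^s\le CV_N*c^s$, which proves one inequality. For the other, $\int c^{1+s}\le C\int\bar\rho^{1+s}\le C\int c^sd\rho_t$.

**Proposition B1.** *Suppose that $k<k_*$, and set $m=k_*$. Alternatively, suppose that $k\ge k_*$ and $l<2/d$, and fix $m\in(\max(1+l,1+1/d),k_F)$. Let*

$$\Lambda_N=(j^++j^-)(U)+\int\big(|\nabla c|+c^m\big)+\frac1N\sum_i\|B^i\|_{C^{1/3}}+\mathbf 1_{k<k_*}\int\log(1+c_-)\,dj^-.$$

*Then $\mathbb E\,e^{N\Lambda_N/C}\le e^{CN}$ for large $N$.*

*Proof.* Put $\eta=0$ in the first case and $\eta=k_F-m$ in the second. For a small $\theta\in(0,1/2]$, define

$$\phi(s)=\theta\int_0^s(1+v)^{-1-\eta}dv,\qquad\beta(s)=\int_0^s\phi,$$

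$$\Psi_t=\int_{\mathcal X}\beta(c),\qquad\mathcal I_t=\int_{\mathcal X}\phi'(c)|\nabla c|^2.$$

We apply the Gagliardo–Nirenberg inequality

$$\int_{\mathcal X}v^{2+2b/d}\le C\|v\|_{H^1}^2\|v\|_b^{2b/d}$$

to $v=(1+c)^{(1-\eta)/2}$, with $b=2/(1-\eta)$. Since $\int_{\mathcal X}c\le1$, we obtain the first of the bounds

$$\int_{\mathcal X}(1+c)^{k_F-\eta}\le C(1+\mathcal I),\qquad\int_{\mathcal X}|\nabla c|\le C(1+\mathcal I). \tag{15}$$

The second follows from the first by Cauchy–Schwarz, because $1+\eta\le k_F-\eta$.

*The initial value.* We have $\beta(s)\le\theta s\log(1+s)$. For small $\theta$, (13) and Jensen's inequality therefore give $\Psi_0\le\int_{\mathcal X}\bar\rho\log\bar\rho+C$. By the multinomial bound, a given initial histogram has probability at most $\exp(CN-N\int_{\mathcal X}\bar\rho\log\bar\rho)$. There are at most $4^N$ histograms, since there are at most $N$ cubes. Hence $\mathbb Ee^{N\Psi_0}\le e^{CN}$.

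*The martingale.* For continuous functions $\chi^\pm$, set

$$\Xi_t=\Psi_t+\int_{[0,t]\times\mathcal X}\big(\chi^+(c_-)\,dj^++\chi^-(c_-)\,dj^-\big).$$

Itô's formula gives a process $\mathcal H$ such that $\exp N(\Xi_t-\int_0^t\mathcal H)$ is a martingale. Thus

$$\mathbb E\exp N\Big(\Xi_T-\int_0^T\mathcal H\,dt\Big)\le e^{CN}. \tag{16}$$

The diffusive part of $\mathcal H$ is

$$-\frac12\mathcal I+\frac1{2N}\int_{\mathcal X}\phi'(c)\big(|\nabla V_N|^2*\rho_t\big)+\frac12\int_{\mathcal X}|V_N*\nabla\phi(c)|^2d\rho_t.$$

The middle term is at most $C/(N\varepsilon^{d+2})$. By Jensen's inequality, the last is at most $\frac12\int_{\mathcal X}c\,\phi'(c)^2|\nabla c|^2\le\mathcal I/4$.

A jump at $x$ changes $N\Psi$ by $\pm V_N*\phi(c_-)(x)+O(N^{-1}\varepsilon^{-d})$. By (13), $|V_N*\phi(c)-\phi(c)|\le C\theta$. For small $\theta$ and large $N$, we conclude that

$$\mathcal H\le C-\frac{\mathcal I}4+\mu\int_{\mathcal X}\mathcal A(c)\big(e^{\chi^+(c)+\phi(c)+1}-1\big)+\int_{\mathcal X}\mathcal D(c)\big(e^{\chi^-(c)-\phi(c)+1}-1\big)d\rho_t.$$

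*First case.* Take $\chi^+=0$, $\chi^-=1+\phi/2$, and $\theta<k_*-k$. The birth term is at most $C\int_{\mathcal X}(1+c)^{k+\theta}$. Since $\phi\to\infty$, (14) bounds the death term by $C-C^{-1}\int_{\mathcal X}c^{1+l}$. Together with (15), this yields

$$\mathcal H\le C-C^{-1}\Big(\mathcal I+\int_{\mathcal X}c^m\Big). \tag{17}$$

Moreover $\Xi_T\ge\int(1+\frac\theta2\log(1+c_-))\,dj^-$.

*Second case.* Now $\phi\le\theta/\eta$. Take $\chi^+=-1-\theta/\eta$ and $\chi^-=2+\theta/\eta$. The birth term is nonpositive, and the death term is at most $C\int_{\mathcal X}(1+c)^{1+l}$. Since $1+l<m$, (15) again gives (17). Because $j^+(U)\le1+j^-(U)$, we have $\Xi_T\ge j^-(U)-C$.

In both cases, insert these bounds in (16), and use (15) and $j^+(U)\le1+j^-(U)$. The Brownian term is included by Fernique's theorem and Cauchy–Schwarz. ∎

Given $M$, we can therefore fix $K$ with $\mathbb P(\Lambda_N>K)\le e^{-MN}$ for large $N$. Call a realization *good* if $\Lambda_N\le K$. A *good sequence* is a sequence of good realizations along which $N\to\infty$.

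**Lemma B2.** *Suppose that $\rho^N\to\rho$ along a good sequence. Then $\rho$ has a density $p\in L^m$, and $c^N\to p$ in $L^1(U)$. For every bounded continuous $\Phi$,*

$$\int\Phi(t,x,c^N)\,d\rho^N\to\int\Phi(t,x,p)\,p. \tag{18}$$

*Proof.* If $f$ is $1$-Lipschitz and bounded by $1$, then

$$|\langle f,\rho^N_t-\rho^N_s\rangle|\le K|t-s|^{1/3}+2(j^++j^-)((s,t]\times\mathcal X).$$

Also $\|c-G_\tau*c\|_1\le CK\sqrt\tau$. Translating $c$ by $u\le1$ in time therefore changes it by at most $CK\sqrt\tau+C_\tau Ku^{1/3}$ in $L^1$. Translations in space are controlled by $\int|\nabla c|\le K$. The Kolmogorov–Riesz theorem gives $c^N\to p$ in $L^1$, and Fatou's lemma gives $p\in L^m$.

Since total masses converge, it suffices to prove (18) for smooth $\Phi$ that vanish when the last argument is large. Put $v=\Phi(t,x,c^N)$ and $w=v-V_N*v$. Then $w$ is bounded and tends to zero in measure. By (13), $|\nabla w|\le C/\varepsilon$.

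For $\gamma\in(0,1)$, averaging over balls of radius $\gamma\varepsilon$ gives $|w|\le C\gamma+C\gamma^{-d}V_N*|w|$. Hence

$$\Big|\int v\,d\rho^N-\int v\,c^N\Big|\le\int|w|\,d\rho^N\le C\gamma+C\gamma^{-d}\int|w|\,c^N.$$

Let $N\to\infty$ and then $\gamma\to0$. ∎

## C. A lower bound for all exponents

**Proposition C1.** *If $H(P|Q(P))<\infty$ and (11) holds, then every neighborhood $O$ of $(P,z_P)$ satisfies*

$$\liminf\tfrac1N\log\mathbb P\big((L_N,z^N)\in O\big)\ge-H(P|Q(P)).$$

*Proof.* Every $Q^{a,b}$ has a density with respect to $Q^{1,1}$. Where this density is positive, the log-likelihood ratio of $Q^{a',b'}$ to $Q^{a,b}$ is

$$\int\log\frac{a'}a\,dj^++\int\log\frac{b'}b\,dj^--\int(a'-a)\mu-\int(b'-b)\,d\rho, \tag{19}$$

evaluated on a single path. For the particle system relative to $(Q^{a,b})^{\otimes N}$, it is $N$ times (19), evaluated on $z^N$ with $a'=\mathcal A(c_-)$ and $b'=\mathcal D(c_-)$.

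*Step 1: adding a background.* Let $P^\circ$ be the law of a uniformly started Brownian motion that never dies. For $\eta\le1/2$, put $P^\eta=(1-\eta)P+\eta P^\circ$. Its density is $p^\eta=(1-\eta)p+\eta$.

The entropy $H(P^\circ|Q(P^\eta))=H(dx|Q_0)+\int\mathcal D(p^\eta)$ is bounded in $\eta$. Next compare $Q(P)$ with $Q(P^\eta)$ by (19). Since $p/2\le p^\eta\le p+1$, (9) bounds the logarithms from above and dominates the other integrands. Fatou's lemma gives $\limsup_{\eta\to0}H(P|Q(P^\eta))\le H(P|Q(P))$. By convexity,

$$\limsup_{\eta\to0}H(P^\eta|Q(P^\eta))\le H(P|Q(P)).$$

Condition (11) is preserved, so we may replace $P$ by $P^\eta$. From now on the particles are sampled independently from this law.

*Step 2: the local density.* Fix a cube of the partition and a time window of length at most $\varepsilon^2$. Count the particles of type $P^\circ$ that start the window in the cube and move less than $\varepsilon$ during it. This count is binomial, with mean at least $\eta N\varepsilon^d/C$.

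By Chernoff's bound, (3), and a union bound over $O(\varepsilon^{-d-2})$ pairs, there is $s_0\in(0,\eta)$ such that $\inf_Uc\ge s_0$ with probability tending to one.

At each $(t,x)$, $c$ is an average of independent variables in $[0,C\varepsilon^{-d}]$ with mean $V_N*p$. For every $s\ge1$, Rosenthal's inequality gives

$$E|c-V_N*p|^s\le o(1)(1+V_N*p)^s,$$

uniformly in $(t,x)$. Since $p\in L^s$ for $s=\max(k,1+l)$, it follows that $E\int|c-p|^s\to0$ for this $s$.

*Step 3: the likelihood ratio.* Let $Y_N$ be (19) for the particle system, with $a=\mathcal A(p)$ and $b=\mathcal D(p)$. On $\{\inf c\ge s_0\}$,

$$\begin{aligned}-Y_N\le{}&\int\log_+\frac{\mathcal A(p)}{\mathcal A(c_-\vee s_0)}\,dj^{+,N}+\int\log_+\frac{\mathcal D(p)}{\mathcal D(c_-\vee s_0)}\,dj^{-,N}\\&+\int|\mathcal A(c)-\mathcal A(p)|+\int|\mathcal D(c)-\mathcal D(p)|\,d\rho^N.\end{aligned}$$

The density seen by a particle is the field of the other particles, which is independent of it, plus a constant $O(N^{-1}\varepsilon^{-d})$. In taking expectations we may therefore replace $j^{\pm,N}$ and $\rho^N$ by $j^\pm$ and $p$, at the price of a uniformly vanishing change in $c$.

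The logarithms are bounded by $C(1+\log(1+p))$. Their expected integrals thus tend to zero by Step 2 and (11). The other two terms tend to zero in mean by Step 2 and Vitali's theorem. So the negative part of $Y_N$ tends to zero in probability.

By the law of large numbers, $(L_N,z^N)\to(P,z_P)$ and

$$\frac1N\sum_i\log\frac{dP}{dQ(P)}(X^i)\to H(P|Q(P)).$$

Fix $\zeta>0$. On an event whose $P^{\otimes N}$-probability tends to one, $(L_N,z^N)\in O$ and the likelihood ratio of the particle system to $P^{\otimes N}$ is at least $e^{-N(H(P|Q(P))+\zeta)}$. This proves the bound. ∎

## D. The case $k<k_*$ (proof of sufficiency in Theorem 1)

Lemma A2(c) and Proposition C1 give the lower bound at every $P$. It remains to prove the local upper bound and exponential tightness. We use the Prokhorov distance and two facts.

First, let $Z$ be a counting process with continuous compensator $\bar Z$. The supermartingale $\exp(\lambda Z-(e^\lambda-1)\bar Z)$, with $\lambda=(M+1)/\gamma$, shows that

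$$\mathbb P(Z_T\ge\gamma N,\ \bar Z_T\le\zeta N)\le e^{-MN},\qquad\zeta:=(e^\lambda-1)^{-1}. \tag{20}$$

Second, good realizations satisfy $\int\log(1+c_-)\,dj^-\le K$. Given $\gamma>0$, they therefore have at most $\gamma N$ deaths with mark above $R$, once $R$ is large.

**Local upper bound.** Fix $P$ and $0<M<H(P|Q(P))$. If no good sequence has $L_N\to P$, then some neighborhood of $P$ contains no good realization for large $N$, and we are done. Otherwise $p\in L^{k_*}$ by Lemma B2, so $Q(P)$ is defined.

Relative entropy is jointly lower semicontinuous. We can thus choose $\gamma$ so that $H(P'|Q')>M$ whenever $P'$ and $Q'$ are within $3\gamma$ of $P$ and $Q(P)$. Take $\zeta$ from (20), and put $a=\mathcal A(p)$. Choose a continuous $b\ge0$ such that

$$\int|b-\mathcal D(p)|\,p<\zeta,\qquad\operatorname{dist}(Q^{a,b},Q(P))<\gamma.$$

To see that this is possible, let $b\to\mathcal D(p)$ in $L^1((1+p)\,dx\,dt)$. By Fubini's theorem, the integral of $|b-\mathcal D(p)|$ along a Brownian path tends to zero in probability whenever its starting point has a density. This applies to the initial point and to each of the finitely many possible birth points. Hence $Q^{a,b}\to Q(P)$ in total variation.

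Take $R\ge\max b$ as in the second fact, and set

$$D_N=\int|\mathcal A(c)-a|+\int|\min(\mathcal D(c),R)-b|\,d\rho^N.$$

Along any good sequence with $L_N\to P$, the first term tends to zero, because $k<m$. By (18), the second has a limit smaller than $\zeta$. There is therefore a ball $O$ about $P$, of radius less than $\gamma$, such that $D_N\le\zeta$ for all good realizations with $L_N\in O$ and $N$ large.

Give each particle a shadow, with the same initial state and the same noise, but with rates $a,b$. The shadows are independent with law $Q^{a,b}$. A particle can first separate from its shadow only in three ways:

- at a death with mark above $R$;
- at a birth point with mark between $a$ and $\mathcal A(c_-)$;
- at a death point with mark between $b$ and $\min(\mathcal D(c_-),R)$.

The number of separations of the last two kinds has compensator at most $ND_N$. So, outside an event of probability $2e^{-MN}$, $L_N\in O$ implies that at most $2\gamma N$ particles separate. The empirical law of the shadows is then within $3\gamma$ of $P$. Sanov's theorem gives

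$$\limsup\tfrac1N\log\mathbb P(L_N\in O)\le-M.$$

**Exponential tightness.** Fix $\gamma$ and $M$. On good realizations, $\int\mathcal A(c)\mathbf 1_{\mathcal A(c)>R}\le\zeta$ for large $R$. By the two facts, at most $2\gamma N$ particles use a mark above $R$, outside an event of probability $2e^{-MN}$.

Call the noise of particle $i$ *$n$-tame* if $\|B^i\|_{C^{1/3}}\le n$ and the times of its points with marks below $R$ are at least $1/n$ from each other and from $0$ and $T$. A particle with $n$-tame noise that uses no mark above $R$ has its path in a fixed compact set $\mathcal K\subset\Omega$.

The probability $e_n$ that a noise is not $n$-tame tends to zero. More than $\gamma N$ such noises occur with probability at most $2^Ne_n^{\gamma N}$. For large $n$ we thus get

$$\mathbb P\big(L_N(\mathcal K^c)>3\gamma\big)\le3e^{-MN}$$

for large $N$. After enlarging $\mathcal K$, this holds for all $N$. Apply it with $\gamma=1/i$ and $M+i$ in place of $M$, for $i=1,2,\dots$, and intersect the resulting sets of laws. Prokhorov's theorem gives exponential tightness. ∎

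## E. Hot spots (proof of necessity in Theorem 1)

Let $\mathcal R_\eta$ be the set of regular pairs with $\min p>\eta$ and $\min\mu>\eta$. Define the excess of births by

$$\mathcal E(z)=\int\big(j^+-\mathcal A(p)\mu\big)_+.$$

**Lemma E1.** *Let $k\ge k_*$ and $\eta>0$. There are $\gamma<\infty$ and $\theta\in(0,1)$, depending only on $\eta$, $d$, $T$ and the rates, with the following property. For every $(z,F)\in\mathcal R_\eta$ there are $(z_n,F)\in\mathcal R_\eta$, with the same $\rho_0$ and $j^-$, such that:*

*(a) $z_n\to z$, $p_n\to p$ in $L^1$, and $\mu_n\to\mu$ and $p_n(T,\cdot)\to p(T,\cdot)$ uniformly;*

*(b) $\limsup J(z_n,F)\le J_*(z,F)+\gamma\,\mathcal E(z)$;*

*(c) if $k>1+l$, then $\limsup J_*(z_n,F)\le J_*(z,F)$ and $\limsup\mathcal E(z_n)\le(1-\theta)\mathcal E(z)$.*

*Proof.* Here $C$ depends only on $\eta,d,T$ and the rates, while $O(\cdot)$ and $o(1)$ may depend on $z$. Choose $a_1,a_2>0$ such that

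$$a_1s^k\le\mathcal A(s)\mu\le a_2s^k\qquad(s\ge\eta,\ \eta\le\mu\le1),$$

and put $a_3=2^ka_2$. Write $\kappa=\mathcal A(p)\mu$ and $j^+=j_0+e$, where $j_0=\min(j^+,\kappa)$.

*Step 1: one hot spot per cell.* Partition $U$ into cells $U_i$. Each is the product of an interval $(t_i,t_i+\tau_n]$, where $\tau_n=T/n^2$, and a cube of side $1/n$ centered at $x_i$. Let $M_i=\int_{U_i}e=O(n^{-d-2})$. Cells with $M_i=0$ receive no hot spot.

For $0<\tau\le\tau_n$, put

$$\vartheta_i(\tau)=\Big(1-a_3M_i^{k-1}\int_\tau^{\tau_n}G_s(0)^{k-1}ds\Big)_+.$$

Extend it by $0$ for $\tau\le0$ and by $1$ for $\tau\ge\tau_n$. Since $k\ge k_F$, the integral diverges as $\tau\to0$, so $\vartheta_i$ vanishes near $0$. With $\tau=t-t_i$, define

$$w_i=M_i\vartheta_i(\tau)G_\tau(x-x_i),\qquad f_i=M_i\vartheta_i'(\tau)G_\tau(x-x_i).$$

Then $w_i$ is continuous, $f_i\ge0$ is bounded, $(\partial_t-\frac12\Delta)w_i=f_i$, and $\int f_i=M_i$. Where $0<\vartheta_i<1$,

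$$f_i=a_3e^{Y_i}w_i^k,\qquad Y_i=k\log\frac1{\vartheta_i}+(k-1)\log\frac{G_\tau(0)}{G_\tau(x-x_i)}\ge0. \tag{21}$$

Under the probability density $f_i/M_i$, the variable $\vartheta_i$ is uniform on $(0,1)$. Given $\tau$, the displacement $x-x_i$ has density $G_\tau\asymp\tau^{-d/2}e^{-|\cdot|^2/2\tau}$. Hence $Y_i$ has mean at most $C$.

Also, with probability at least $1/C$, we have $\vartheta_i\ge1/2$ and $|x-x_i|\le\frac12\sqrt{\tau/T}$. On that event $(t,x)\in U_i$ and $Y_i\le C$. Therefore

$$\int f_iY_i\le CM_i,\qquad M_i/C\le\int_{U_i}w_i^k\le M_i/a_3. \tag{22}$$

*Step 2: superposition.* Define $z_n$ by

$$p_n=p-G\star e+\sum_iw_i,\qquad j_n^+=j_0+\sum_if_i.$$

It satisfies (5) with the same $\rho_0$, $F$ and $j^-$. Put $W=\sum_iw_i\mathbf 1_{U_i}$ and $f=\sum_if_i\mathbf 1_{U_i}$. We claim that, uniformly on $U$,

$$p_n=p+W+O(n^{-1}),\qquad j_n^+=j_0'+f,\qquad0\le j_0'-j_0=O(n^{-2k}). \tag{23}$$

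To prove this, write $\varrho=|x|+\sqrt{|t|}$. We use the Gaussian bounds

$$G\le C\sqrt{|t|}\,\varrho^{-d-1},\qquad|\nabla G|\le C\varrho^{-d-1},\qquad|\partial_tG|\le C\varrho^{-d-2}.$$

Fix $(t,x)$, and let $\varrho_i=|x-x_i|+\sqrt{|t-t_i|}$. For every cell, $G\star(e\mathbf 1_{U_i})=O(n^{-2})$. If $(t,x)\notin U_i$ and $t>t_i$, then $\varrho_i\ge1/(Cn)$, and so $w_i=O(n^{-2})$. This handles the boundedly many cells with $\varrho_i\le C/n$.

For the remaining cells,

$$|w_i-G\star(e\mathbf 1_{U_i})|\le CM_i\,n^{-1}\varrho_i^{-d-1}.$$

For earlier time intervals this follows from the derivative bounds, since $w_i=M_iG_{t-t_i}(x-x_i)$ there. For the current interval, the bound on $G$ applies to each term separately. For later intervals both terms vanish. The sum over $i$ is $O(n^{-1})$, because $\varrho^{-d-1}$ is locally integrable in space-time. This proves the first claim in (23).

Next, $f_i$ vanishes outside its own time interval, and $f_i\le CM_i^k|x-x_i|^{-dk}$. Since $k>1$, the sum over the cubes not containing $x$ is $O(n^{-2k})$. This completes the proof of (23).

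The sources $e$ and $\sum_if_i$ inject the same mass in each time interval, so $\mu_n=\mu+O(n^{-2})$. Also $\int W=O(n^{-2})$ and $W(T,\cdot)=O(n^{-2})$. The mass of $f_i$ lies at mean distance $O(1/n)$ from $U_i$, so $j_n^+\to j^+$ weakly. This proves (a). For large $n$ we have $(z_n,F)\in\mathcal R_\eta$ and $p_n\ge\max(W,p/2)$.

*Step 3: the cost $J_*$.* Let $\kappa_n=\mathcal A(p_n)\mu_n$ and $S=\{W>1+\max p\}$. Then $|S|\to0$. Off $S$, the functions $p_n$ and $\kappa_n$ are uniformly bounded, and they converge in measure to $p$ and $\kappa$. On $S$ we have $p_n\le2W$. Hence, by (21),

$$\kappa_n\ge a_1W^k\ \text{ on }U,\qquad\kappa_n\le a_3W^k\le f\ \text{ on }S. \tag{24}$$

The initial cost is unchanged, and $\int|F|^2/2p_n$ converges by bounded convergence. The term $h_-(j_n^+|\kappa_n)$ vanishes on $S$. Off $S$ it is at most $h_-(j_0|\kappa_n)$, whose integral there tends to $\int h_-(j_0|\kappa)=\int h_-(j^+|\kappa)$.

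The death cost off $S$ converges to that of $z$. On $S$ it is at most $o(1)+C\int_SW^{1+l}$. Since $1+l\le k$, (22) bounds this integral by $C\mathcal E(z)$. If $1+l<k$, it tends to zero by Hölder's inequality. Thus

$$\limsup J_*(z_n,F)\le J_*(z,F)+C\,\mathcal E(z)\mathbf 1_{k=1+l}. \tag{25}$$

*Step 4: the new excess.* By (24) and $j_0\le\kappa$,

$$\mathcal E(z_n)\le\int f-\int_S\kappa_n+o(1).$$

We have $\int f\le\mathcal E(z)$ and $\int_{S^c}W^k\to0$. By (22) and (24), $\int_S\kappa_n\ge\theta\mathcal E(z)-o(1)$ with $\theta=1/C$. Together with (25), this proves (c).

*Step 5: the full cost.* The function $h_+(\cdot|\kappa)$ is convex, with derivative $\log_+(\cdot/\kappa)$. Therefore

$$h_+(j_n^+|\kappa_n)\le h_+(j_0'|\kappa_n)+f\log_+(j_n^+/\kappa_n).$$

The first term is bounded and tends to zero in measure. For large $n$ we have $j_0'\le C\kappa_n$, because $j_0\le a_2p^k\le a_2(2p_n)^k$ and $\kappa_n\ge a_1\eta^k$. On $U_i$, (21) and (24) give $f\le Ce^{Y_i}\kappa_n$. By (22), the second term has integral at most $C\mathcal E(z)$. Adding (25) proves (b). ∎

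**Proof of necessity in Theorem 1.** Let $k\ge k_*$, and take $\gamma$ from Lemma E1 with $\eta=1/4$. Consider the regular pair with $p=\mu=1/2$, $F=0$ and $j^+=j^-=s$, where $s$ is a constant. For large $s$,

$$J(z,0)-J_*(z,0)=T\,h\big(s\,|\,\tfrac12\mathcal A(\tfrac12)\big)>\gamma Ts\ge\gamma\mathcal E(z).$$

Let $P$ and $P^{(n)}$ be the Markov laws of $z$ and $z_n$. By Lemmas A1(c) and E1(b), there is $\lambda$ with

$$\limsup H(P^{(n)}|Q(P^{(n)}))<\lambda<H(P|Q(P)).$$

We check that $P^{(n)}\to P$. Replacing the death rate $s/p_n$ by $2s$ changes $P^{(n)}$ in total variation by at most $\int|s-2sp_n|\to0$. The possible birth points form a Poisson process whose intensity $j_n^+/\mu_n$ tends weakly to $2s$, so this process converges in law. For a fixed initial state, Brownian path and death clock, the trajectory is a Skorokhod continuous function of the birth points wherever all event times are distinct and lie in $(0,T)$. This holds almost surely in the limit, so $P^{(n)}\to P$.

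Every open neighborhood of $P$ thus contains some $P^{(n)}$ of cost less than $\lambda$. Proposition C1 gives it probability at least $e^{-\lambda N}$ for large $N$. Any rate function must then be at most $\lambda$ at $P$, so it is not $H(P|Q(P))$. ∎

## F. The true rate function (proofs of Theorem 2 and Corollary 3)

In the next two lemmas, $k\ge k_F$ and $l<2/d$.

**Lemma F1.** *For every regular $(z,F)$ there are regular $(z_n,F)$, with the same $\rho_0$, such that $z_n\to z$, $p_n(T,\cdot)\to p(T,\cdot)$ uniformly, and $\limsup J(z_n,F)\le J_*(z,F)$.*

*Proof.* Choose $\eta$ with $(z,F)\in\mathcal R_\eta$. Lemma E1(c) multiplies a positive excess by at most $1-\theta/2$. It does so with an arbitrarily small increase of $J_*$, and arbitrarily small changes of $z$ and of the terminal density.

The result lies in $\mathcal R_\eta$ again, so the step can be repeated with the same $\theta$. After finitely many steps, $\gamma\mathcal E$ is as small as we wish. One application of Lemma E1(b) finishes the proof. ∎

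**Lemma F2.** *If $J_*(z)<\infty$, there are regular $(z_n,F_n)$ with $z_n\to z$ and $\limsup J_*(z_n,F_n)\le J_*(z)$.*

*Proof.* Take an optimal flux $F$. We make four successive approximations, none of which increases the cost in the limit.

The function $h_-$ is continuous, nonincreasing in its first argument, and bounded by its second. So the birth cost cannot increase in the limit if $\mathcal A(p)\mu$ converges in $L^1$ and the new birth measures dominate functions that tend to $j^+_{\rm ac}$ in $L^1$. In each step, the image of $j^+_{\rm ac}$ provides such functions.

*Step 1: positive density.* Mix $(z,F)$, with weight $\eta\to0$, with the evolution having $p\equiv1$ and no fluxes. The initial and kinetic terms are convex. By (9), the other two converge by dominated convergence. We may now assume that $p$, $\rho_0$ and $\rho_T$ are bounded below by a positive constant.

*Step 2: smoothing in space.* By Lemma A2(a), $\pi(p)\in L^{1+\zeta}$ for some $\zeta>0$. By Lemma A2(b), the death cost is a sum of finite terms:

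$$\int j^-\log j^--\int j^-\log\pi(p)-\int j^-+\int\pi(p). \tag{26}$$

Convolve all the data with $G_\tau$, and let $\tau\to0$. The first term of (26) does not increase, by Jensen's inequality. The second does not increase in the limit, by Fatou's lemma, because $\pi(p)$ stays bounded below. The last two converge.

The initial and kinetic terms are handled by Jensen's inequality and the continuity of $\log q_0$. Finally, $\mu$ is unchanged, and $J_*(z)<\infty$ implies $p\in L^k(\mu\,dx\,dt)$. So $G_\tau*p\to p$ in that space, and $\mathcal A(G_\tau*p)\mu$ converges in $L^1$.

We may now assume that $p$ and $\nabla p$ are bounded, that $\rho_0,\rho_T$ are smooth, and that $F\in L^2$.

*Step 3: a nonempty reservoir.* Multiply $(z,F)$ by $1-\eta$, and let $\eta\to0$. All terms converge. We may now assume that the reservoir mass is bounded below, at the endpoints too.

*Step 4: smoothing in time.* Extend $p$ by $\rho_0$ for $t<0$ and by $\rho_T$ for $t>T$. On these extensions put $F=\frac12\nabla p$ and $j^\pm=0$. Then (5) holds for all real $t$.

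Convolve in time with a smooth probability kernel supported in $[-\tau,\tau]$, and evaluate at $\sigma t-\tau$, where $\sigma=1+2\tau/T$. Denote the results by $\tilde p,\tilde F,\tilde j^\pm$. The density $\tilde p$, the reaction fluxes $\sigma\tilde j^\pm$, and the flux

$$\sigma\tilde F-\tfrac12(\sigma-1)\nabla\tilde p$$

form a regular pair with endpoints $\rho_0,\rho_T$.

As $\tau\to0$, the density converges boundedly in measure, the flux in $L^2$, the deaths in $L^1$, and the births weakly. The terms in (26) are handled as in Step 2. ∎

**Proof of Theorem 2.** Lemmas F2 and F1 approximate any $z$ with $J_*(z)<\infty$ by regular pairs whose cost $J$ is at most $J_*(z)+o(1)$. Proposition C1, applied to their Markov laws, gives the lower bound. Exponential tightness follows from the bound on $(j^++j^-)(U)$ in Proposition B1.

For the local upper bound, fix $z$ and $0<M<J_*(z)$. As in Appendix D, we may assume that some good sequence converges to $z$. Then $p\in L^m$ with $m>1+l$. By Lemma A1(a), there is $\xi$ with $g^+\le0$ and $\Gamma(z,\xi)>M$.

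Let $\Gamma_N$ be (10) evaluated at $z^N$, with $\mathcal A(c^N),\mathcal D(c^N)$ in place of $\mathcal A(p),\mathcal D(p)$. By Itô's formula, $\mathbb Ee^{N\Gamma_N}\le1$.

Consider any good sequence with $z^N\to z$. The death term converges by (18) and truncation, since (14) bounds $\int c^{m-1}d\rho^N$ and $m-1>l$. The birth term $\int(1-e^{g^+})\mathcal A(c^N)\mu^N$ has a nonnegative integrand that converges in measure, so Fatou's lemma applies to it. The other terms are continuous in $z$. Hence $\liminf\Gamma_N>M$.

It follows that $\Gamma_N>M$ for all good realizations with $z^N$ in some neighborhood $O$ of $z$ and $N$ large. Markov's inequality gives $\mathbb P(z^N\in O)\le2e^{-MN}$. ∎

**Proof of Corollary 3.** (i) The constraint set is closed and the rate function is good, so the minimizers form a nonempty compact set. Let $v$ be the minimum. The conditioning event has probability at least $e^{-N(v+o(1))}$.

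We may take $O$ open. As $\zeta\to0$, the infimum of the cost over the closed set $O^c\cap\{\operatorname{dist}(\Theta,y)\le\zeta\}$ increases to its infimum over $O^c\cap\{\Theta=y\}$. This exceeds $v$. The upper bound of Theorem 1 gives the claim.

(ii) Fix $T'<T$, and apply Lemma F1 on $[0,T']$. The discrepancy $b_n=p_n(T',\cdot)-p(T',\cdot)$ tends to zero uniformly. For $t\in(T',T]$, put

$$p_n=p+\frac{T-t}{T-T'}\,G_{t-T'}*b_n.$$

This requires the additional source $-G_{t-T'}*b_n/(T-T')$. Add its positive part to $j^+$ and its negative part to $j^-$.

The result is a regular pair with exactly the prescribed endpoints. As $n\to\infty$, its cost has upper limit at most $J_*(z,F)+O(T-T')$. Apply Lemma A1(c), and let $T'\to T$. Finally, if $j^+>\mathcal A(p)\mu$ on a set of positive measure, then

$$J_*(z,F)<J(z,F)=H(P|Q(P)).\qquad∎$$
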